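# A Short Regret Analysis for Meta-Scheduling with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the meta-scheduler of Song, de Veciana and Shakkottai. It learns the best of several wireless schedulers, some possibly unstable, by trying them over queueing cycles and interrupting cycles that run too long. Their main theorem bounds the regret and the number of discarded packets. We give a short proof for the same algorithm and assumptions. The main step compares each interrupted cycle with the same cycle continued for a fixed number of extra slots. We recover the explicit bounds term by term, after fixing a misprint and making three corrections that we show to be necessary. The argument also lowers the rates $O(\log^2\tau)$ and $O(\log^{2+\delta}\tau)$ to $O(\log\tau\log\log\tau)$.

**Index Terms**—Bandit Algorithms, Regret Analysis, Renewal Processes, Truncation, Wireless Scheduling

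## I. INTRODUCTION

The best scheduler for a wireless downlink depends on the load, the channels and the performance metric, and a poor choice may leave the queues unstable. Song, de Veciana and Shakkottai [1] treat the candidate schedulers as bandit arms. Their algorithm selects an arm whenever the queues empty, and discards the backlog if the resulting cycle outlasts a slowly growing threshold. Their Theorem 1 shows that regret and packet loss are poly-logarithmic in the horizon $\tau$.

The difficult case is a stable suboptimal arm, because interruptions can make it look better than it is. The proof in [1] divides a selection of such an arm into five events. One of them compares the observed reward rate with the rate that would have been observed without interruptions. It is divided into three more events, in two ways depending on the arm, and requires control of the longest cycle so far. This step produces the exponent $\delta$.

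In this paper we use a different comparison. Give each interrupted cycle $L$ more slots, for a constant $L$. The extended lengths concentrate as well as the true lengths do, and they exceed the observed lengths by at most $L$ per interruption. The algorithm already limits the number of interruptions, so two applications of a standard tail bound settle every stable suboptimal arm.

### A. Contribution

- *Simpler proof:* One inequality, (14), replaces the nested case analysis. One count of exceptional plays then gives both claims of the theorem. No result of [1] is assumed.
- *Stronger guarantees:* Every suboptimal arm is played $O(\log\tau)$ times in expectation, and regret and packet loss are $O(\log\tau\log\log\tau)$. Corollary 1 recovers the explicit bounds of [1].

### B. Related Work

**Meta-Scheduling.** The closest work is [1], and we know of no shorter proof of its theorem. Its authors also apply learning over queueing cycles to network slicing [2]. We keep from [1] the optimism calculation for the best arm and the use of interruption counts to exclude unstable arms.

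**Multi-armed Bandits.** We count plays in the usual way for UCB algorithms [3], [4]. Bandits with random durations and interruptions were developed by Cayci, Eryilmaz and Srikant [5], [6]. As in [1], [6], we bound the benchmark reward using Lorden's inequality [7].

**Truncation.** Inequality (6) is an instance of the classical relation between the dispersive and dilation orders [8]. Using a truncation level to limit the effect of a few altered samples is familiar from robust mean estimation [9].

### C. Notation

We write $\wedge$ and $\vee$ for minimum and maximum, $x^+=x\vee0$, and $\langle X\rangle_s=\frac1s\sum_{i\le s}X_i$. The arm index is omitted when the arm is fixed.

## II. MODEL SETTINGS

This section recalls the model of [1].

### A. Cycles and Rewards

There are $u$ users, each receiving at most $\bar a$ packets per slot, and a finite set $\mathcal A$ of arms. Each arm has an i.i.d. sequence of cycles, independent of those of the other arms, and its $i$-th play uses its $i$-th cycle. That cycle has length $C_i\in\{1,2,\dots,\infty\}$ and total reward $U_i$.

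**Assumption 1.** *Slot rewards are non-negative, and the first $l$ slots of a cycle earn at most $\bar rl$.*

For $\nu,\alpha>0$, a variable $X$ is *$(\nu^2,\alpha)$-sub-exponential* if
$$\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\nu^2/2}\qquad\text{for }|\lambda|\le1/\alpha.\tag{1}$$

**Assumption 2.** *Each arm $k$ is either unstable, with $p_k=\mathbb P(C=\infty)>0$, or stable, with $C$ and $U$ both $(\nu_k^2,\alpha_k)$-sub-exponential.*

For a stable arm let $\mu_k=\mathbb EC$ and $r_k=\mathbb EU/\mu_k$. A unique stable arm $k^*$ has the largest rate $r^*$. Put $d_k=r^*-r_k$.

### B. Interruptions and Regret

Under a threshold $l\ge1$, a cycle runs for $\hat C(l)=C\wedge\lfloor l\rfloor$ slots and earns their reward $\hat U(l)$. If $C>l$, it is *interrupted*, and at most $\bar aul$ packets are discarded.

Let $D[\tau]$ be the number of packets discarded in the first $\tau$ slots. The regret $\mathrm{Reg}[\tau]$ is the expected reward over these slots of always playing $k^*$ without interruption, minus that of the meta-scheduler.

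## III. UCB META-SCHEDULER WITH INTERRUPTION

The algorithm uses positive hyper-parameters $\mu_{\min},\mu_{\max},r_{\max},\nu,\alpha$.

**Assumption 3.** *The arm $k^*$ belongs to the set $\mathcal A_0$ of stable arms for which:*

1. *$\mu_{\min}\le\mu_k\le\mu_{\max}$;*
2. *$\mathbb E[U\mid C]\le r_{\max}C$;*
3. *$C$, $U$ and all $\hat U(l)$ with $l\ge2\mu_k$ are $(\nu^2,\alpha)$-sub-exponential.*

For $k\in\mathcal A_0$ we take $(\nu_k,\alpha_k)=(\nu,\alpha)$. Note that $r^*\le r_{\max}\wedge\bar r$.

The $i$-th play of an arm has threshold
$$f_i=\beta+\kappa\log i,\qquad \beta\ge2(\mu_{\max}+\nu^2/\alpha),\quad\kappa\ge4\alpha.\tag{2}$$
These are the conditions of [1, Sec. IV-A] with its choice $\gamma=1$. Let $\hat C_i,\hat U_i$ be the observed length and reward of that play, let $Y_i=\mathbb 1\{C_i>f_i\}$, and let $\hat R_s=\langle\hat U\rangle_s/\langle\hat C\rangle_s$. Define
$$w_{n,s}=\frac{\pi^2}{6s}+\sqrt{\frac{2\log n}{s}},\qquad \epsilon_{n,s}=\sqrt{\frac{6\nu^2\log n}{s}}\vee\frac{6\alpha\log n}{s},\tag{3}$$
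$$b_i=\frac{f_i+2\alpha+1}{e^{\beta/(4\alpha)}\,i^{\kappa/(2\alpha)}},\qquad \Delta_{n,s}=\frac{(1+r_{\max})\epsilon_{n,s}+r_{\max}\langle b\rangle_s}{\mu_{\min}+\epsilon_{n,s}}.\tag{4}$$

**Algorithm 1** ([1]). Play each arm once. In each later round $n$, give an arm with $s$ previous plays the score
$$\mathbb 1\{\langle Y\rangle_s<w_{n,s}\}\cdot(\hat R_s+\Delta_{n,s}),$$
and play an arm of largest score for one cycle.

We call the condition $\langle Y\rangle_s<w_{n,s}$ the *stability test*.

## IV. MAIN RESULTS AND DISCUSSION

We first collect the estimates we need, and then prove two lemmas and the theorem.

### A. Basic Estimates

*1) Concentration:* Let $X_1,\dots,X_s$ be independent and $x>0$. Each of the two events $\pm(\langle X\rangle_s-\mathbb E\langle X\rangle_s)\ge x$ has probability at most
$$e^{-2sx^2}\quad\text{or}\quad\exp\Big(-\frac s2\Big(\frac{x^2}{\nu^2}\wedge\frac x\alpha\Big)\Big),\tag{5}$$
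when the $X_i$ are $[0,1]$-valued or $(\nu^2,\alpha)$-sub-exponential, respectively [10, Ch. 2].

*2) Truncation:* If $C$ is sub-exponential, then so is $V=C\wedge l$, with the same parameters. Indeed, $V$ and $Z=C-V$ are non-decreasing functions of $C$, so $e^{\lambda V}$ and $e^{\lambda Z}$ are non-negatively correlated. Together with Jensen's inequality, this gives
$$\mathbb Ee^{\lambda(C-\mathbb EC)}\ge\mathbb Ee^{\lambda(V-\mathbb EV)}\,\mathbb Ee^{\lambda(Z-\mathbb EZ)}\ge\mathbb Ee^{\lambda(V-\mathbb EV)}.\tag{6}$$

*3) Threshold Function:* For a stable arm put $c_k=\mu_k+\nu_k^2/(2\alpha_k)$. Markov's inequality at $\lambda=1/\alpha_k$, followed by integration, gives
$$\mathbb P(C>t)\le e^{(c_k-t)/\alpha_k},\qquad\mathbb E(C-t)^+\le\alpha_ke^{(c_k-t)/\alpha_k}.\tag{7}$$
For $k\in\mathcal A_0$ we have $c_k\le\beta/2$, so the exponential at $t=f_i$ is at most $e^{-\beta/(2\alpha)}i^{-\kappa/\alpha}$. Also $C_iY_i=f_iY_i+(C_i-f_i)^+$ and $U_i-\hat U_i\le U_iY_i$. Hence, for $k\in\mathcal A_0$,
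$$\mathbb EY_i\le i^{-2},\qquad\mathbb E[C_iY_i]\le b_i,\qquad\mathbb E[U_i-\hat U_i]\le r_{\max}b_i.\tag{8}$$
A direct summation (Appendix A) gives
$$\sum_{i\ge1}b_i\le10\alpha.\tag{9}$$

### B. Main Results

Fix a horizon $\tau\ge1$. For an unstable arm put $K_k=18/p_k^2$. For a stable arm $k\ne k^*$ put
$$\eta_k=\frac{d_k}{2(1+r_{\max})(1+1/\mu_{\min})},\qquad K_k=\frac{6(\nu\vee\nu_k)^2}{\eta_k^2}\vee\frac{6(\alpha\vee\alpha_k)}{\eta_k}.\tag{10}$$
For a stable arm outside $\mathcal A_0$, fix any $\theta_k\in(0,1]$ small enough that
$$\bar r\,\theta_k\big(c_k+\alpha_k\log(e/\theta_k)\big)\le d_k/4.\tag{11}$$
For every $k\ne k^*$ define
$$g_k=\tau\wedge\big\lceil (K_k\log\tau)\vee W_k\big\rceil,\qquad W_k=\begin{cases}1&k\text{ unstable},\\30&k\in\mathcal A_0,\\\min\{s\ge30:w_{\tau,s}\le\theta_k\}&\text{otherwise.}\end{cases}\tag{12}$$
By (3), $g_k=O(\log\tau)$ in all cases.

Call an arm *viable at $(n,s)$* if $\langle Y\rangle_s<w_{n,s}$ and $\hat R_s+\Delta_{n,s}\ge r^*$. This event depends only on the arm's first $s$ cycles.

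**Lemma 1.**

*(1) For $n\ge3$ and $s\ge1$, the arm $k^*$ fails to be viable at $(n,s)$ with probability at most $\frac73n^{-3}$.*

*(2) For $k\ne k^*$ and $g_k\le s\le\tau-2$, the probability that $k$ is viable at $(n,s)$ for some $n\le\tau$ is at most $2\tau^{-3}$.*

*Proof of Lemma 1.* We omit arm indices.

**Optimal Arm.** By (8) and (5), the stability test fails with probability at most $n^{-4}\le n^{-3}/3$. Write $\epsilon=\epsilon_{n,s}$. By Assumption 3, (5) and (8), outside an event of probability at most $2n^{-3}$,
$$\langle\hat C\rangle_s\le\langle C\rangle_s\le\mu+\epsilon,\qquad\langle\hat U\rangle_s\ge r^*\mu-r_{\max}\langle b\rangle_s-\epsilon.$$
These inequalities give
$$\hat R_s\ge r^*-\frac{(1+r^*)\epsilon+r_{\max}\langle b\rangle_s}{\mu+\epsilon}\ge r^*-\Delta_{n,s}.$$

**Unstable Arms.** Here $\tau\ge3$ and $s\ge18p^{-2}\log\tau$, so $w_{n,s}\le p/6+p/3=p/2$ for all $n\le\tau$. Since $\mathbb EY_i\ge p$, (5) gives $\mathbb P(\langle Y\rangle_s<p/2)\le e^{-sp^2/2}\le\tau^{-9}$.

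**Stable Suboptimal Arms.** Here $s\ge K\log\tau$ and $\tau>30$. Thus $\epsilon_{n,s}\le\eta$ for all $n\le\tau$, and $s\ge20\alpha/\eta$. By (9), $\langle b\rangle_s\le\eta/2$, and therefore
$$r_{\max}\langle b\rangle_s<\frac d4,\qquad\Delta_{n,s}<\frac{(1+r_{\max})\eta}{\mu_{\min}}+\frac d4.\tag{13}$$

Let $L=0$ if $k\in\mathcal A_0$, and $L=c_k+\alpha_k\log(1/\theta_k)$ otherwise. Extending each threshold by $L$ gives
$$V_i:=C_i\wedge(\lfloor f_i\rfloor+L)\le\hat C_i+LY_i.\tag{14}$$
The bias $B:=Lw_{\tau,s}+\mu-\mathbb E\langle V\rangle_s$ is non-negative and satisfies
$$rB\le d/4.\tag{15}$$
For $k\in\mathcal A_0$, this follows from (13), since $B\le\langle b\rangle_s$ by (8). For the other arms it follows from (11), since (7) gives $B\le L\theta_k+\mathbb E(C-L)^+\le(L+\alpha_k)\theta_k$.

By (5) and (6), outside an event of probability at most $2\tau^{-3}$,
$$\langle U\rangle_s\le r\mu+\eta,\qquad\langle V\rangle_s\ge\mathbb E\langle V\rangle_s-\eta.$$
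Suppose these hold and the arm passes the stability test at some $n\le\tau$. Then (14) gives $\langle\hat C\rangle_s\ge\mu-\eta-B$. Since also $\langle\hat C\rangle_s\ge1$,
$$\hat R_s-r=\frac{\langle\hat U\rangle_s-r\langle\hat C\rangle_s}{\langle\hat C\rangle_s}\le(1+r)\eta+rB\le(1+r_{\max})\eta+\frac d4.$$
Adding the second bound in (13) and using (10) yields $\hat R_s+\Delta_{n,s}<r+d=r^*$. So the arm is not viable. ∎

Call a play of $k\ne k^*$ *regular* if it is the arm's first play, or if the arm has fewer than $g_k$ previous plays and passes the stability test. Let $X_k$ count its other plays in rounds $1,\dots,\tau$. Its total number of plays in these rounds is then $T_k\le g_k+X_k$.

**Lemma 2.** *For every $k\ne k^*$, $\mathbb EX_k<0.64<\pi^2/6-1$.*

*Proof of Lemma 2.* An irregular play occurs in a round $n\ge3$ in which every arm has between $1$ and $n-2$ previous plays. If $k^*$ is viable at its current count, its score is positive and at least $r^*$. The chosen arm $k$ is then viable at its own count $s$, and irregularity forces $s\ge g_k$. Each count $s$ precedes at most one play of $k$. Lemma 1 therefore gives
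$$\mathbb EX_k\le\frac73\sum_{n\ge3}\frac{n-2}{n^3}+\frac{2(\tau-2)^+}{\tau^3}\le\frac73\big(1+\zeta(2)-2\zeta(3)\big)+\frac2{27}<0.64.\qquad∎$$

For the main theorem, put
$$\tilde r_k=\inf_{l\ge\beta}\frac{\mathbb E\hat U(l)}{\mathbb E\hat C(l)},$$
and let $\sigma$ be the value of $\mathbb E[C^2]/\mathbb EC$ for arm $k^*$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies the following for every $\tau\ge1$.*

*(1) Packet loss:*
$$\mathbb ED[\tau]\le\bar au\Big[\frac{\pi^2}6|\mathcal A|f_\tau+\sum_{k\notin\mathcal A_0}\Big(\Big(\frac{\pi^2}6+\sqrt{2g_k\log\tau}\Big)\wedge g_k\Big)f_{g_k}\Big].$$

*(2) Regret:*
$$\begin{aligned}\mathrm{Reg}[\tau]\le{}&\sum_{k\notin\mathcal A_0}(r^*-\tilde r_k)^+(g_kf_{g_k}+f_\tau)+\sum_{k\in\mathcal A_0\setminus\{k^*\}}d_k\mu_{\max}(g_k+1)\\&+r^*(f_\tau+\sigma)+|\mathcal A_0|\,r_{\max}\sum_{i\le\tau}b_i.\end{aligned}$$

*Both bounds are $O(\log\tau\log\log\tau)$, whether or not $\mathcal A_0$ contains every stable arm.*

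*Proof of Theorem 1.* Each cycle takes at least one slot. Hence only rounds $n\le\tau$ matter, and their thresholds are at most $f_\tau$.

**Claim (1).** By (8), an arm in $\mathcal A_0$ has at most $\pi^2/6$ interruptions in expectation.

For any other arm that is played, consider its last regular play. By the definition of regularity, at most $(\pi^2/6+\sqrt{2g_k\log\tau})\wedge g_k$ interruptions of the arm precede it, each with threshold at most $f_{g_k}$. That play and the later ones number at most $1+X_k$, whose mean is below $\pi^2/6$ by Lemma 2. An interruption at threshold $l$ discards at most $\bar aul$ packets, which proves the claim.

**Claim (2).** Run the benchmark until the first cycle that ends after time $\tau$. Lorden's inequality [7] bounds the expected overshoot of a renewal process over any level by $\mathbb E[C^2]/\mathbb EC$. By Wald's identity, the benchmark's expected reward is therefore at most $r^*(\tau+\sigma)$.

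For Algorithm 1, let $S_n$ be the duration of the first $n$ rounds, and set
$$N=\min\{n\ge0:S_n>\tau-f_\tau\}.$$
Then $N\le\tau$ and $\tau-f_\tau<S_N\le\tau$. In particular, all rewards of the first $N$ rounds are earned within the horizon. Whether $n\le N$, and which arm is played in round $n$, are both decided before that round's cycle is seen. Conditioning in each round gives
$$\mathrm{Reg}[\tau]\le r^*(f_\tau+\sigma)+\mathbb E\sum_k\sum_{i\le T_k}\ell_{k,i}^+,\qquad\ell_{k,i}=r^*\,\mathbb E\hat C_i-\mathbb E\hat U_i,\tag{16}$$
where $T_k$ counts the plays of any arm $k$ in the first $\tau$ rounds. Taking positive parts allowed us to extend the sum from $N$ rounds to $\tau$ rounds.

For $k\in\mathcal A_0$, (8) gives $\ell_{k,i}^+\le d_k\mu_{\max}+r_{\max}b_i$, with $d_{k^*}=0$. For $k\notin\mathcal A_0$, we have $\ell_{k,i}^+\le(r^*-\tilde r_k)^+f_i$ and $\sum_{i\le T_k}f_i\le g_kf_{g_k}+X_kf_\tau$. Substitute these into (16), using $T_k\le g_k+X_k$ and $\mathbb EX_k\le1$ for $k\ne k^*$.

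The stated rates follow from (9), $g_k=O(\log\tau)$ and $f_{g_k}=O(\log\log\tau)$. ∎

### C. The Original Explicit Bounds

We now express the result in the constants of [1]. Let $K_2$ and $K_3$ be the constant $K_k$ of (10) formed from $(\nu,\alpha)$ alone and from $(\nu_k,\alpha_k)$ alone, respectively. For $\delta>0$ and $\chi>1$, put
$$G_k=1+\begin{cases}\lceil18p_k^{-2}\log\tau\rceil&k\text{ unstable},\\\lceil K_2\log\tau\vee M_1\vee M_2\rceil&k\in\mathcal A_0\setminus\{k^*\},\\\lceil(K_2\vee K_3)\log\tau\vee J_1\log^{1+\delta}\tau\vee\chi\vee M_2\rceil&\text{other }k\ne k^*.\end{cases}$$
Here $M_1,M_2,J_1$ are the arm-dependent constants of [1, Lemma 1]. We need nothing about $M_2$. With $m=J_1\log^{1+\delta}\chi$, we need only the following consequences of the definitions of the other two:
$$M_1\ge\frac{4\bar r\mu_k}{d_k}\Big(\frac{\pi^2}6+\sqrt{M_1\log M_1}\Big),\qquad\bar r(\mu_k+6\alpha_k\log m)\,w_{\chi,m}\le\frac{d_k}4.\tag{17}$$

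Theorem 1 of [1] misprints $f_\tau$ as $\kappa+\alpha\log\tau$. Its formulas also need three corrections, each already used in its proof.

- **(a)** For unstable arms, $r^*-\tilde r_k$ must be replaced by its positive part, as [1, (30)] requires. For stable arms it is already positive.
- **(b)** The last case of $G_k$ needs $K_2\vee K_3$, which is what [1, App. B] derives. The statement prints $K_3$.
- **(c)** $J_1$ must be large enough that $6\alpha_k\log m\ge\nu_k^2/\alpha_k$. This is the range in which the tail bound used in [1, (26)] applies.

These corrections restrict neither the model nor the algorithm, and they leave the stated growth rates unchanged. Appendix C shows that omitting any one makes the bounds false.

**Corollary 1** (Theorem 1 of [1], with these corrections). *Let $a_k=\pi^2/6$ for unstable arms and $a_k=\pi^2$ for stable arms, and let $h(\tau)=r_{\max}\frac{\pi^2}6e^{-\beta/(4\alpha)}(f_\tau+2\alpha+1)$. Then*
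$$\mathbb ED[\tau]\le\bar auf_\tau\Big[\frac{\pi^2}6|\mathcal A_0|+\sum_{k\notin\mathcal A_0}\Big(\Big[\Big(\frac{\pi^2}6+\sqrt{2G_k\log\tau}\Big)\wedge G_k\Big]+a_k\Big)\Big],$$
$$\begin{aligned}\mathrm{Reg}[\tau]\le{}&\sum_{k\notin\mathcal A_0}(r^*-\tilde r_k)^+(G_k+a_k)f_\tau+\sum_{k\in\mathcal A_0\setminus\{k^*\}}d_k\mu_{\max}(G_k+a_k)\\&+r^*(f_\tau+\sigma)+|\mathcal A_0|h(\tau).\end{aligned}$$

The packet bound in [1] has an additional $+2$ inside the minimum, which we do not need. The corollary is a comparison of constants, carried out in Appendix B.

## V. CONCLUSION

We have given a short proof of the regret and packet-loss guarantees for the UCB meta-scheduler with interruptions. The stability test was designed to remove unstable arms, but through (14) it also bounds the bias of a stable arm at a fixed cost per interruption. Standard UCB counting then applies to every suboptimal arm and gives $O(\log\tau\log\log\tau)$ for both quantities.

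## APPENDIX A: DERIVATION OF EQUATION (9)

The function $y\mapsto e^{-y/(2\alpha)}(\beta+y+2\alpha+1)$ decreases on $y\ge0$. Hence replacing $\kappa\log i$ by $4\alpha\log i$ can only increase $b_i$. Put $z=\beta/(4\alpha)$. Since $\beta\ge2$, we have $\beta+1\le6\alpha z$. Using $\sum i^{-2}<5/3$ and $\sum i^{-2}\log i<1$,
$$\sum_ib_i\le\alpha e^{-z}\sum_i\frac{6z+2+4\log i}{i^2}\le10\alpha(1+z)e^{-z}\le10\alpha.$$

## APPENDIX B: PROOF OF COROLLARY 1

We have $f_{g_k}\le f_\tau$ and $r_{\max}\sum_{i\le\tau}b_i\le h(\tau)$. By Theorem 1, it suffices to show $g_k\le G_k$. This is immediate for unstable arms. For stable arms we use $d_k\le\bar r$ and $\mu_k\ge1$.

If $k\in\mathcal A_0$, then (17) gives $M_1\ge2\pi^2/3$ and $M_1\ge16\log M_1$. Hence $M_1>30=W_k$.

Otherwise take $\theta_k=w_{\chi,m}$. Then $1/m\le\theta_k\le1/4$, so $\log(e/\theta_k)\le2\log m$. By (c), $c_k\le\mu_k+3\alpha_k\log m$. Thus (17) implies (11).

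If $\tau\le\chi\vee2$, then $g_k\le\tau\le G_k$. For larger $\tau$, let
$$s=\lceil J_1\log^{1+\delta}\tau\rceil\ge m\log\tau/\log\chi\ge m.$$
Then $w_{\tau,s}\le\theta_k\le1/4$, which also forces $s\ge32\log\tau>30$. So $W_k\le s$ and $g_k\le G_k$. ∎

## APPENDIX C: NECESSITY OF THE CORRECTIONS

These examples are not used in the proofs. There is one user and one arrival per slot. A scheduler idles until the $C$-th slot of a cycle and then empties the queue. The optimal arm has $C=1$ and $U=1/2$, and there is one other arm $k$. Set $\mu_{\min}=\mu_{\max}=r_{\max}=\bar r=\delta=1$ and $\chi=e$. In (b) and (c), $\tau=H^3$ for an integer $H\to\infty$.

**(a)** Let $k$ have $C=\infty$ and earn $1$ per slot. Without the positive part, the regret bound is $-\Theta(\log^2\tau)$. By Lemma 2, the regret is at least $-(g_kf_{g_k}+f_\tau)/2=-O(\log\tau\log\log\tau)$.

**(b)** Let $k$ have $C=2$, $U=0$ and $\nu_k=\alpha_k=1$. Take $\nu=\alpha=H$, $\kappa=4H$ and $\beta=8H\log H$. Then $K_3,J_1,M_2=O(1)$, so the regret bound with $K_3$ alone is $O(H\log^3H)$.

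No cycle is interrupted. Arm $k$ scores at least $1$ while it has at most $H^2$ plays, and $k^*$ scores below $1$ after $O(H^2\log H)$ plays. So $k$ completes $H^2$ plays within the horizon, and the regret is at least $H^2$.

**(c)** Let $k$ have $(C,U)=(H,0)$ with probability $q=3/H$, and $(1,1)$ otherwise. Then $d_k>1/4$. Take $\nu=\alpha=1$, $\beta=5$ and $\kappa=4$.

By the Kearns–Saul inequality [11, Thm. 4], a Bernoulli($q$) variable satisfies (1) for all $\lambda$ with variance parameter $(1-2q)/(2\log((1-q)/q))$. So we may take $\alpha_k=1$ and $\nu_k^2=O(H^2/\log H)$. Without (c), $J_1=O(1)$ is allowed. Then $G_k=O(H^2)$, and the packet bound is $O(H\log^{3/2}H)$.

Let $s_1=\lfloor H^2\log H/200\rfloor$. Since $f_\tau<H$, the variables $Y_1,\dots,Y_{s_1}$ are i.i.d. Bernoulli($q$). By a union bound, (5) and Chebyshev's inequality, the following hold with probability tending to one:

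- $Y_i=0$ for $i\le\sqrt H$;
- $\sum_{i\le s}Y_i\le qs+\sqrt{s\log s}\le1.3\sqrt{s\log s}$ for $\sqrt H<s\le s_1$;
- $\sum_{i\le s_1}Y_i\ge s_1/H$.

On this event, for large $H$ and every $s\le s_1$, arm $k$ passes the stability test and
$$\hat R_s\ge\frac{1-\langle Y\rangle_s}{1+f_\tau\langle Y\rangle_s}\ge\frac34.$$
The optimal arm scores below $3/4$ after $O(\log H)$ plays. Hence all $s_1$ plays of $k$ finish within the horizon. Each interruption discards at least $2\log H$ packets, so $\mathbb ED[\tau]=\Omega(H\log^2H)$, which exceeds the uncorrected bound.
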